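\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks[3]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\lu}{\lambda_{\mathrm u}}
\newcommand{\ls}{\lambda_{\mathrm s}}
\newcommand{\cu}{\mathrm{cu}}

\title{A Second-Order Barrier for the Long-Time, Small-Noise Filtering Error of the Fully Observed Lorenz--63 System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a fixed time interval, a nonlinear filter can be expanded to every order in the system noise. We determine how far the expansion of its mean-square error can be carried over long intervals. We consider the classical Lorenz--63 model, started in the basin of its attractor and fully observed, with observation noise $\sigma$ and system noise $\epsilon=\rho\sigma$. Let $\sigma\to0$ with $\rho$ fixed, on horizons $\log(1/\sigma)\ll T\le e^{o(1/\sigma^2)}$. Then the time-averaged mean-square error of the optimal filter is $\sigma^2(F(\rho)+o(1))$. We prove that, as $\rho\to0$,
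\[
F(\rho)=2\lambda+c_1\rho+c_2\rho^2+\rho^{\alpha+o(1)},\qquad
\alpha=\tfrac{3}{32}\bigl(\sqrt{1201}-11\bigr)\approx2.218,
\]
where $\lambda$ is the positive Lyapunov exponent and $c_1\ge1$. The remainder is at least $c\rho^\alpha$. Thus $F$ has a second-order expansion but no third-order one. The exponent comes from passages near the equilibrium at the origin, which make the sensitivity of the phase to noise heavy-tailed.
\end{abstract}

\section{Introduction}

In data assimilation, a chaotic signal has to be followed for much longer than it can be predicted. Algorithms for this task are usually ranked by their time-averaged mean-square error. The smallest possible value is attained by the conditional mean, so the dependence of this value on the noise levels sets the limit for every algorithm. Since the conditional mean is rarely explicit, it is natural to study this dependence by a small-noise expansion.

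On a fixed horizon, such expansions are well developed. \citet{picard} analyzed the extended Kalman filter for small noise. \citet{KT} derived a second-order expansion in the system noise for the Lorenz--63 model, and \citet{Ka,Kb} gave finite-dimensional recursions at every order, including for the conditional covariance. These expansions have remainder bounds for fixed horizons. For long horizons, \citet{KT} add a reset procedure and report errors close to those of a large particle filter under full observation. They leave open both a long-time theory and a stable extension beyond second order.

Existing long-time results describe the error more coarsely. \citet{LSS} bound it by a multiple of the observation-noise variance for the deterministic Lorenz--63 model. For linear models, \citet{bougerol} relates the Kalman--Bucy filter to Lyapunov exponents, \citet{bocquet} prove that the covariance collapses onto the unstable-neutral subspace when there is no system noise, and \citet{grudzien} bound it when there is. To our knowledge, no expansion of the long-time error in the system noise was known for the Lorenz--63 model.

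Expansions that stop at a fractional power are familiar from disordered systems. They were predicted for random chains \citep{alexander} and for products of independent random matrices \citep{DH}; see \citet{GGG} and \citet{havret} for rigorous results on the latter. Our argument uses the picture of a chain with rare weak links. Here, however, the disorder is generated by a deterministic flow, and the fractional term has to be separated from the smooth contributions of the other directions.

In this paper, we show that the long-time error of the fully observed Lorenz--63 model can be expanded to exactly second order. The contributions are the following.
\begin{enumerate}
\item We study the long-time average $F(\rho)$ of the trace of the normalized Riccati covariance of \citet{KT}, where $\rho=\epsilon/\sigma$. We expand it to second order as $\rho\to0$, with formulas for the coefficients. There is a term linear in $\rho$, although every finite-horizon average is analytic in $\rho^2$.
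\item We prove that the remainder lies between $c\rho^\alpha$ and $C_\eta\rho^{\alpha-\eta}$ for every $\eta>0$, with the explicit exponent $\alpha\approx2.218$. This is our main result.
\item We show that $\sigma^2F(\rho)$ is the asymptotic error of the exact nonlinear filter as $\sigma\to0$ with $\rho$ fixed, on horizons $\log(1/\sigma)\ll T\le e^{o(1/\sigma^2)}$ and from any point in the basin of the attractor. In this regime it is therefore a lower bound for all filters.
\end{enumerate}
The barrier concerns the error as a function of the system noise. It does not exclude higher-order approximations of the conditional mean whose coefficients depend on $\rho$ in a non-polynomial way.

Section 2 states the results. Section 3 develops the expansion for a scalar Riccati equation with heavy-tailed forcing, and Section 4 reduces the Lorenz--63 problem to that equation. Section 5 treats the nonlinear filter, and Section 6 discusses what remains open.

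\section{Model and main results}
\subsection{The filtering problem}
Let $V$ and $W$ be independent three-dimensional Wiener processes, and consider
\begin{align*}
dX_t&=a(X_t)\,dt+\epsilon\,dV_t,\quad X_0=x_0,\qquad\qquad
dY_t=X_t\,dt+\sigma\,dW_t,\quad Y_0=0,\\
a(x)&=\bigl(10(x_2-x_1),\ x_1(28-x_3)-x_2,\ x_1x_2-\tfrac83x_3\bigr)^\top .
\end{align*}
Put $\rho=\epsilon/\sigma>0$. With $\{\mathcal Y_t\}$ the observation filtration, the optimal error is
\[
\mathcal E(T)=\frac1T\int_0^TE\bigl|X_t-E[X_t|\mathcal Y_t]\bigr|^2dt .
\]
Let $\phi_t$ be the flow of $a$. Along the orbit of a point $x$, write $A(t)=\partial a(\phi_tx)$, and define $\Phi$ by $\partial_t\Phi(s,t)=A(t)\Phi(s,t)$, $\Phi(s,s)=I_3$. Set
\begin{equation}\label{eq:ric}
\dot\Gamma=A\Gamma+\Gamma A^\top+\rho^2I_3-\Gamma^2,\quad\Gamma(0)=0,\qquad
\mathcal I_T(x)=\int_0^T\tr\Gamma(t)\,dt .
\end{equation}
Then $\sigma^2\Gamma(t)=\epsilon^2P(t)$, where $P$ is the covariance coefficient of \citet{KT}, without resets.

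The eigenvalues of $\partial a(0)$ are $\lu$, $-\ls$ and $-\lu-11$, where
\[
\lu=\frac{\sqrt{1201}-11}2,\qquad\ls=\frac83 .\qquad\text{We set}\qquad\alpha=\frac{\lu}{2\ls}.
\]
Since $97/3<\sqrt{1201}<35$, we have $2<\alpha<9/4$. Both inequalities are used below.

\subsection{Known properties of the Lorenz attractor}
By \citet{tucker}, the flow has a compact attractor $\Lambda$, which is a geometric Lorenz attractor whose only equilibrium is the origin. Its \emph{basin} is the open set of points whose orbits converge to $\Lambda$. We use the following facts, in which $c,C,\kappa$ are positive constants.

\begin{description}
\item[(L1)] Over $\Lambda$ there is an invariant dominated splitting $\mathbb R^3=E^{\mathrm s}\oplus E^{\cu}$, with projections $\Pi^{\mathrm s},\Pi^{\cu}$. The plane $E^{\cu}(x)$ contains $a(x)$, and $E^{\cu}(0)$ is spanned by the eigenvectors for $\lu$ and $-\ls$. Let $j(x)$ be the trace of the orthogonal compression of $\partial a(x)$ to $E^{\cu}(x)$, so that $J(s,t)=\exp\int_s^tj(\phi_rx)\,dr$ is the area Jacobian on $E^{\cu}$. For $s\le t$,
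\[
\|\Phi(s,t)|_{E^{\mathrm s}}\|\le Ce^{-\kappa(t-s)},\qquad J(s,t)\ge ce^{\kappa(t-s)}
\]
\citep[Section 2]{AMV}. Like any dominated splitting of a smooth flow, this one is H\"older continuous \citep{CP}.

\item[(L2)] There is an ergodic probability measure $\mu$ on $\Lambda$, the SRB measure, to which the time averages of Lebesgue-almost every orbit in the basin converge. It is the only invariant probability measure $\mu'$ on $\Lambda$ whose entropy satisfies $h(\mu')\ge\int j\,d\mu'$ \citep{APPV,LY}. Its positive Lyapunov exponent is $\lambda=\int j\,d\mu$.

\item[(L3)] For Lipschitz $\psi,\psi'$ and $t\ge0$, we have $|\mathrm{Cov}_\mu(\psi,\psi'\circ\phi_t)|\le Ce^{-\kappa t}\|\psi\|_{\rm Lip}\|\psi'\|_{\rm Lip}$, where the norm includes the supremum \citep{AM}.

\item[(L4)] The system $(\phi_t,\mu)$ is the suspension of the return map to a cross-section that stays away from the equilibria. Let $\nu$ be the invariant measure of this map, and call the orbit segment between two returns a \emph{lap}. The return time $\tau$ is bounded below, and $|\phi_ty|\le C(e^{-\kappa t}+e^{-\kappa(\tau-t)})$ during the lap starting at $y$. Moreover, $\tau=-\lu^{-1}\log|\pi|+O(1)$, where $\pi$ is the factor map onto an interval map that is $C^1$ off $0$ and uniformly expanding \citep[Section 2]{AMV}. The invariant measure $\pi_*\nu$ has a density of generalized bounded variation \citep{keller}. In particular, this density is bounded, and it is bounded away from zero on some open interval.
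\end{description}

By expansion, the interval just mentioned has a first iterate that contains $0$. Invariance then shows that the density is bounded away from zero near $0$. Hence
\begin{equation}\label{eq:tail}
ce^{-\lu s}\le\nu(\tau>s)\le Ce^{-\lu s}\qquad(s\ge0).
\end{equation}

We write $\av{\psi}=\int\psi\,d\mu$, $\psi_t=\psi\circ\phi_t$, and $\|\cdot\|_n$ for the norm of $L^n(\mu)$. The relation $u\lessapprox v$ means that $u\le C_\eta x^\eta v$ for every $\eta>0$, where $x\ge1$ is the large parameter of the statement, such as $L$, $1/k$ or $1/\rho$. We write $u=\tilde O(v)$ if $|u|\lessapprox v$.

\subsection{Statement of the results}
\begin{proposition}\label{prop:F}
The limit $F(\rho)=\lim_{T\to\infty}\av{\mathcal I_T}/T$ exists. For Lebesgue-almost every $x$ in the basin, $\mathcal I_T(x)/T\to F(\rho)$.
\end{proposition}
\begin{proof}
Here constants may depend on $\rho$ and on a ball containing $x$. The matrix $A(t)$ is bounded for $t\ge0$. Let $\Gamma'$ solve the equation in \eqref{eq:ric} with $0\le\Gamma'(0)\le CI_3$. Then $\Gamma'$ is bounded, $\Gamma'\ge\Gamma$, and $\Gamma(t)\ge cI_3$ for $t\ge1$. Since
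\[
\frac d{dt}\log\frac{\det\Gamma'}{\det\Gamma}=\rho^2\tr(\Gamma'^{-1}-\Gamma^{-1})-\tr(\Gamma'-\Gamma)\le-\tr(\Gamma'-\Gamma),
\]
we obtain
\begin{equation}\label{eq:forget}
0\le\int_0^\infty\tr(\Gamma'-\Gamma)\,dt\le C .
\end{equation}
Thus $0\le\mathcal I_{t+L}(x)-\mathcal I_t(x)-\mathcal I_L(\phi_tx)\le C$. Averaging over $t\in[0,T]$ and using (L2) gives $\limsup_T|\mathcal I_T(x)/T-\av{\mathcal I_L}/L|\le C/L$. Now let $L\to\infty$.
\end{proof}

\begin{theorem}\label{thm:main}
There are constants $c_1\ge1$, $c_2\in\mathbb R$ and $c,\rho_0>0$ such that, for every $\eta>0$ and $0<\rho\le\rho_0$,
\[
\boxed{\;c\rho^{\alpha}\le F(\rho)-2\lambda-c_1\rho-c_2\rho^2\le C_\eta\,\rho^{\alpha-\eta}.\;}
\]
The coefficients are given in \eqref{eq:c1} and \eqref{eq:c2}. In particular, no polynomial approximates $F$ with error $o(\rho^\alpha)$ as $\rho\to0$.
\end{theorem}

\begin{theorem}\label{thm:filter}
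Fix $\rho>0$ and $x_0$ in the basin. Let $\sigma\to0$ with $\epsilon=\rho\sigma$, and let $T=T_\sigma$ satisfy
\begin{equation}\label{eq:horizon}
T/\log(1/\sigma)\to\infty,\qquad\sigma^2\log T\to0 .
\end{equation}
Then $\mathcal E(T)/\sigma^2\to F(\rho)$. Consequently, every $\{\mathcal Y_t\}$-adapted estimator has time-averaged mean-square error at least $\sigma^2(F(\rho)-o(1))$.
\end{theorem}

\section{General theory for a scalar Riccati equation}\label{sec:scalar}

\subsection{Fluctuations of time integrals}
Call $\psi\in L^2(\mu)$ \emph{regular} if there are $b,C$ such that, for each $\delta\in(0,1)$, some function $\psi^\delta$ satisfies $\|\psi-\psi^\delta\|_2\le\delta$ and $\|\psi^\delta\|_{\rm Lip}\le C\delta^{-b}$. Put
\[
U_L[\psi]=\sup_{-L\le s\le t\le0}\int_s^t\psi_r\,dr,\qquad\Psi(x)=\min(|x|^2,|x|^3).
\]
Note that $\Psi(x+y)\le8\Psi(x)+8\Psi(y)$, and that $\Psi(x)\le|x|^\beta$ for $2\le\beta\le3$.

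\begin{lemma}\label{lem:fluct}
Let $\psi$ be regular with $\av\psi=0$, and write $U_L=U_L[\psi]$ for $L\ge1$.
\begin{enumerate}
\item[(a)] $|\av{\psi_0\psi_t}|\le Ce^{-c|t|}$ and $\|U_L\|_2\lessapprox L^{1/2}$.
\item[(b)] If $\psi$ is bounded above, then $\|U_L\|_n\lessapprox L^{1/2}$ for every $n<\infty$.
\item[(c)] If $\psi\in L^\beta(\mu)$ with $2<\beta\le5/2$, then $\av{\Psi(U_L/L)}\lessapprox L^{1-\beta}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Apply (L3) to $\psi^\delta$ with $\delta=e^{-c|t|}$ and $c$ small. This gives the covariance bound, and hence $\|\int_0^\ell\psi_r\,dr\|_2\le C\ell^{1/2}$. A subinterval of $[-L,0]$ is a union of at most two dyadic intervals of each length $2^i\ge1$ and two pieces of unit intervals. At each scale, the maximum of the corresponding integrals has $L^2$ norm at most $CL^{1/2}$. Thus $\|U_L\|_2\le CL^{1/2}\log(2L)$.

(b), (c) Suppose that $\|U_L\|_n\lessapprox L^{1/2}$ for some $n\ge2$. Fix $\eta\in(0,1)$ and $N\ge2$, and put $\bar U_\ell=\min(U_\ell,L^N)$. There is an integer $K$, depending only on $\psi$, such that
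\begin{equation}\label{eq:decor}
\av{\bar U_\ell^n\cdot(\bar U_\ell^n\circ\phi_t)}\le\av{U_\ell^n}^2+C\qquad(L^\eta\le\ell\le L,\ t\ge K\ell).
\end{equation}
Indeed, replacing $\psi$ by $\psi^\delta$ with $\delta=e^{-\ell}$ changes the covariance of the two factors by at most $CL^{2Nn}\ell e^{-\ell}$. After the replacement, $\bar U_\ell^n$ has Lipschitz norm at most $CL^{Nn}e^{C'\ell}$, with $C'$ depending only on $\psi$. So (L3) gives \eqref{eq:decor} if $\kappa K\ge2C'+1$.

Choose an integer $B$ with $B^\eta\ge2K$. Split $[-B\ell,0]$ into $B$ blocks of length $\ell$, and let $\bar U^{(i)}$ be the translate of $\bar U_\ell$ belonging to block $i$. Put
\[
Z_\ell=\max_{|i-i'|\ge K}\min(\bar U^{(i)},\bar U^{(i')}).
\]
By \eqref{eq:decor}, $\|Z_\ell\|_{2n}\le C\ell^{1/2+\eta}$. If $i$ differs by at least $K$ from the index of the largest value, then $\bar U^{(i)}\le Z_\ell$. Subadditivity therefore gives
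\[
\bar U_{B\ell}\le2K\max_i\bar U^{(i)}+BZ_\ell .
\]
Iterate this for $\ell=L/B,L/B^2,\dots$, down to $\ell_0\in[L^\eta,BL^\eta)$. The factors $2K$ multiply to at most $L^\eta$. We obtain $\bar U_L\le U'+U''$, where
\[
U'=L^\eta\max U_{\ell_0},\qquad U''=BL^\eta\sum_\ell\max Z_\ell,
\]
and a maximum at scale $\ell$ runs over at most $L/\ell$ translates. Hence
\[
\|U'\|_\beta\le CL^{1/\beta+2\eta}\|\psi_+\|_\beta\quad(1\le\beta\le\infty),\qquad\|U''\|_{2n}\le CL^{1/2+3\eta}.
\]
In case (b), $\bar U_L=U_L$ for large $L$. Taking $\beta=\infty$ extends the bound from $n$ to $2n$, and (b) follows from (a) by induction. In case (c), take $n=2$. Then
\[
\av{\Psi(U_L/L)}\le8\av{(U'/L)^\beta}+8\av{(U''/L)^3}+\av{U_L^21_{\{U_L>L^N\}}}.
\]
The first two terms are $O(L^{1-\beta+9\eta})$. The last is at most $L^{\beta-N(\beta-2)}\|\psi\|_\beta^\beta$, which is negligible for large $N$.
\end{proof}

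\subsection{The stationary solution}
For the rest of this section, $R$ and $m$ are nonnegative functions with $\av R=\av m=1$ and the following properties.
\begin{description}
\item[(H)] The function $m$ is Lipschitz, $R$ is regular, and $Rm\ge c$. The function $t\mapsto\log R_t$ is uniformly Lipschitz. We have $R\in L^\beta(\mu)$ for all $\beta<\alpha$, and $\mu(R>x)\ge cx^{-\alpha}$ for $x\ge1$.
\end{description}
For $0<k\le1$ we study the equation
\begin{equation}\label{eq:p}
\dot p=k(R-mp^2).
\end{equation}
Set $\xi=R-m$, $S_s=\int_{-s}^0\xi_r\,dr$ and $M_s=\int_{-s}^0m_r\,dr$. Linearizing \eqref{eq:p} at $p=1$ gives $\dot z=k(\xi-2mz)$, with stationary solution
\[
z_0=k\int_0^\infty e^{-2kM_s}\xi_{-s}\,ds\ge-\tfrac12 .
\]
Since $p^2\ge2p-1$, the solution of \eqref{eq:p} started from $0$ at time $-L$ stays below $1+z$. As $L\to\infty$, it increases to a positive stationary solution, which we denote by $p$. Any two positive solutions $p',p''$ satisfy
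\begin{equation}\label{eq:contract}
\frac d{dt}\Bigl|\log\frac{p'}{p''}\Bigr|=-k\Bigl(\frac R{p'p''}+m\Bigr)|p'-p''|\le-ck\Bigl|\log\frac{p'}{p''}\Bigr|,
\end{equation}
so initial values are forgotten.

Put $q=p-1$ and $w=z-q$. Then $-1\le q\le z$ and
\begin{equation}\label{eq:qw}
\dot q=k\{\xi-m(1+p)q\},\qquad\dot w=km(q^2-2w).
\end{equation}

We will use the following consequence of the ergodic theorem. Suppose that $\Theta$ is finite and absolutely continuous along orbits, and that $\dot\Theta$ is bounded on one side by an integrable function. Then $\av{\dot\Theta}=0$, because $(\Theta_T-\Theta_0)/T\to0$ in measure. Taking $\Theta=p$ gives $\av{mp^2}=1$, and hence the first identity below. Taking $\Theta=w$ gives the second:
\begin{equation}\label{eq:ident}
\av{mp}=1-\tfrac12\av{mq^2},\qquad\av{mw}=\tfrac12\av{mq^2}.
\end{equation}
Identities of this kind for stationary Riccati equations are familiar from \citet{kotani}.

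\begin{lemma}\label{lem:q}
We have
\[
\|q\|_2+\|z\|_2+\|q_-\|_4\lessapprox k^{1/2},\qquad\av{\Psi(q)+\Psi(z)}\lessapprox k^{\alpha-1}.
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:fluct}(b), applied to $\pm(m-1)$, gives
\begin{equation}\label{eq:M}
\|M_s-s\|_n\lessapprox(1+s)^{1/2}\qquad\text{for all }n.
\end{equation}
Hence $\|e^{-kM_s}\|_n\le e^{-ks/2}+C_{n,N}(1+s)^{-N}$ for all $N$. By H\"older's inequality, $\|z\|_\beta\le C$ for $\beta<\alpha$, and so $\|q\|_\beta\le C$.

Take $L=k^{-1-\eta}$. By \eqref{eq:qw}, $q_0=\varpi(L)q_{-L}+k\int_0^L\varpi(s)\xi_{-s}\,ds$, where $\varpi$ is decreasing, $\varpi(0)=1$ and $0<\varpi(s)\le e^{-kM_s}$. The second mean value theorem gives
\[
\pm q_0\le kU_L[\pm\xi]+e^{-kM_L}(q_{-L})_\pm ,
\]
and the same holds for $z$. The last term is $O(k^N)$ in $L^\beta$ for every $N$. For $q_-$ it is $O(k^N)$ in $L^4$ as well, since $q_-\le1$. Now apply Lemma~\ref{lem:fluct}, using that $-\xi$ is bounded above and that $\Psi(kU_L)\le k^{-3\eta}\Psi(U_L/L)$. Finally take $\eta$ small and $\beta$ close to $\alpha$.
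\end{proof}

\subsection{Second-order coefficient}
Let $\Sigma=\int_0^\infty\av{\xi_0\xi_t}\,dt$.

\begin{lemma}\label{lem:z}
We have $\av{mz^2}=\frac12\Sigma k+\tilde O(k^{5/4})$.
\end{lemma}
\begin{proof}
Put $\tilde z_0=k\int_0^\infty e^{-2ks}\xi_{-s}\,ds$. By Lemma~\ref{lem:fluct}(a),
\[
\av{\tilde z^2}=\frac k2\int_0^\infty e^{-2kt}\av{\xi_0\xi_t}\,dt=\frac12\Sigma k+O(k^2).
\]
Let $t(\ell)$ be the inverse function of $s\mapsto M_s$. Integration by parts gives
\[
z_0-\tilde z_0=2k^2\int_0^\infty e^{-2k\ell}(S_{t(\ell)}-S_\ell)\,d\ell .
\]
Put $h=(1+\ell)^{1/2+\eta}$. If $|t(\ell)-\ell|>x$, then $|M_s-s|\ge x$ at one of the points $s=\ell\pm x$. By \eqref{eq:M}, this event has measure $O(x^{-N})$ for every $N$ when $x\ge h$. Since $\xi\in L^\beta$ for some $\beta>2$, H\"older's inequality shows that the events $2^ih<|t(\ell)-\ell|\le2^{i+1}h$, $i\ge0$, contribute $O(1)$ in total to $\|S_{t(\ell)}-S_\ell\|_2$. On the event $|t(\ell)-\ell|\le h$, we apply Lemma~\ref{lem:fluct}(a) to an interval of length $2h$. Thus $\|S_{t(\ell)}-S_\ell\|_2\lessapprox(1+\ell)^{1/4}$. It follows that $\|z-\tilde z\|_2\lessapprox k^{3/4}$, and so $\av{mz^2}=\av{m\tilde z^2}+\tilde O(k^{5/4})$.

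It remains to remove the weight $m$. Let $L=k^{-1/2}$. For $0\le s\le L$, the difference $\tilde z_0-\tilde z_{-s}=kS_s-2k\int_{-s}^0\tilde z_r\,dr$ has $L^2$ norm $O(k^{3/4})$. By stationarity,
\[
\av{(m-1)\tilde z^2}=\frac1L\int_0^L\av{(m_{-s}-1)\tilde z_{-s}^2}\,ds=\av{(M_L/L-1)\tilde z_0^2}+O(k^{5/4}).
\]
By \eqref{eq:M}, $|M_L/L-1|\le k^{1/4-\eta}$ outside a set of measure $O(k^N)$. Since $\|\tilde z\|_\beta\le C$, the right-hand side is $\tilde O(k^{5/4})$.
\end{proof}

\subsection{The singular term}
\begin{proposition}\label{prop:scalar}
Under {\rm(H)}, for all sufficiently small $k$,
\[
ck^\alpha\le k\av{mp}-k+\tfrac14\Sigma k^2\lessapprox k^\alpha .
\]
\end{proposition}
\begin{proof}
Set $\Delta=\av{m(z^2-q^2)}$. By \eqref{eq:ident} and Lemma~\ref{lem:z}, the middle expression equals $\frac12k\Delta+\tilde O(k^{9/4})$. Since $\alpha<9/4$, it suffices to prove $ck^{\alpha-1}\le\Delta\lessapprox k^{\alpha-1}$.

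\paragraph{The upper bound}
We have $\Delta=\av{mw(z+q)}\le2\av{mwz_+}$. For $y\ge0$, put
\[
(\mathcal Ky)_0=2k\int_0^\infty e^{-2kM_s}m_{-s}y_{-s}\,ds .
\]
This is an average of $y$ against a probability measure. Taking $\Theta=\mathcal Ky$ gives $\av{m\mathcal Ky}=\av{my}$, first for bounded $y$ and then by monotone convergence. By \eqref{eq:qw}, $w=w'+w''$, where
\[
w'=\tfrac12\mathcal K(q^21_{\{|q|\le1\}}),\qquad w''=\tfrac12\mathcal K(q^21_{\{|q|>1\}}).
\]
Jensen's inequality gives $\av{m(w')^{3/2}}+\av{mw''}\le\av{m\Psi(q)}$. Where $z\le1$, we have $wz_+\le(w')^{3/2}+z_+^3+w''$. Where $z>1$, we have $w\le z+1$, so $wz\le2z^2$. Hence $\Delta\le C\av{\Psi(q)+\Psi(z)}\lessapprox k^{\alpha-1}$.

\paragraph{The lower bound}
Write $\Delta=\av{mw^2}+2\av{mwq_+}-2\av{mwq_-}$. By \eqref{eq:ident} and Lemma~\ref{lem:q}, $\av{mw}\lessapprox k$. The inequalities of H\"older and Young give
\[
2\av{mwq_-}\le2\av{mw^2}^{1/4}\av{mw}^{1/2}\av{mq_-^4}^{1/4}\le\av{mw^2}+\tilde O(k^{4/3}).
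\]
Since $\alpha-1<4/3$, it is enough to show that $\av{mwq_+}\ge ck^{\alpha-1}$.

Let $\theta=\min\{(p-2)_+,1\}$. Then
\[
\frac d{dt}(w\theta)=km(q^2-2w)\theta+kw(R-mp^2)1_{\{2<p<3\}}\ge km(q^2\theta-11wq_+).
\]
Taking $\Theta=w\theta$, and then $\Theta=(p-3)_+$, we obtain
\[
11\av{mwq_+}\ge\av{mq^2\theta}\ge\tfrac49\av{mp^21_{\{p>3\}}}=\tfrac49\av{R1_{\{p>3\}}}.
\]
Suppose that $R_0>K/k$, with $K$ a large constant. By (H), $R_s\ge cK/k$ for $s\in[-1,0]$. On this interval, $\dot p\ge4$ whenever $p\le4$, so $p_0\ge4$. Therefore
\[
\av{R1_{\{p>3\}}}\ge(K/k)\,\mu(R>K/k)\ge ck^{\alpha-1}.\qedhere
\]
\end{proof}

\section{Application to the Lorenz--63 model}

\subsection{Phase sensitivity}
Write $f_t=a(\phi_tx)$. We construct a vector $\omega$ that measures the shift along the orbit caused by a small perturbation. It is the analogue of the adjoint vector used in the theory of phase noise for limit cycles \citep{demir}.

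\begin{proposition}\label{prop:omega}
There is a measurable vector field $\omega$, defined on an invariant set of full $\mu$-measure, such that
\begin{equation}\label{eq:omega}
\omega\cdot f=1,\qquad\omega\perp E^{\mathrm s},\qquad\Phi(s,t)^\top\omega_t=\omega_s .
\end{equation}
It belongs to $L^n(\mu)$ for all $n<2\alpha$, the function $|\omega|^2$ is regular, and $\mu(|\omega|>x)\ge cx^{-2\alpha}$ for $x\ge1$.
\end{proposition}
\begin{proof}
Let $e_t\in E^{\cu}$ be a unit vector orthogonal to $f_t$, chosen continuously along the orbit. A solution $v_t=\varphi_tf_t+\chi_te_t$ of $\dot v=Av$ satisfies
\[
\dot\chi=(e\cdot Ae)\chi,\qquad\dot\varphi=\frac{e\cdot(A+A^\top)f}{|f|^2}\,\chi .
\]
Thus $\chi_t=D(s,t)\chi_s$, where $D(s,t)=\exp\int_s^te\cdot Ae\,dr=J(s,t)|f_s|/|f_t|$. Define
\[
\omega^{(L)}=|f_{-L}|^{-2}\bigl(\Phi(0,-L)\Pi^{\cu}\bigr)^\top f_{-L}.
\]
Then $\omega^{(L)}\cdot v=\varphi_{-L}$ for the solution with $v_0=\Pi^{\cu}v$. Consequently,
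\begin{equation}\label{eq:dL}
|\omega^{(0)}|\le\frac C{|f_0|},\qquad|\partial_L\omega^{(L)}|\le\frac C{D(-L,0)|f_{-L}|}.
\end{equation}

\paragraph{Convergence and moments}
The minimum of $v\cdot\partial a(x)v$ over unit vectors $v\in E^{\cu}(x)$ is H\"older continuous in $x$. At the origin it equals $-\ls$, because the two eigenvectors spanning $E^{\cu}(0)$ are orthogonal. By (L4), its integral over any part $[s,t]$ of a lap is at least $-\ls(t-s)-C$.

Let $s$ lie in a lap $[s_-,s_+]$, whose length we denote by $\tau_s$. For $s\le t\le s_+$, we get $D(s,t)\ge ce^{-\ls(t-s)}$ and $|f_s|\ge ce^{-\ls(s-s_-)}$. For $t>s_+$, (L1) gives $D(s_+,t)\ge ce^{\kappa(t-s_+)}$. Hence, for all $s\le t$ and $0<\eta\le\kappa$,
\[
\frac1{D(s,t)|f_s|}\le Ce^{(\ls+\eta)\tau_s}e^{-\eta(t-s)} .
\]
By \eqref{eq:tail}, $e^{(\ls+\eta)\tau}\in L^n(\mu)$ if $n(\ls+\eta)<\lu$. So, for each $n<2\alpha$, we have $1/|f|\in L^n$, and \eqref{eq:dL} shows that $\omega^{(L)}$ converges almost everywhere and exponentially fast in $L^n$. The limit $\omega$ satisfies \eqref{eq:omega}, since $\omega^{(L)}\cdot f=1$, $\omega^{(L)}\perp E^{\mathrm s}$ and $\Phi(0,t)^\top\omega_t^{(L+t)}=\omega_0^{(L)}$.

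\paragraph{Regularity}
Fix $n\in(4,2\alpha)$. In $\omega^{(L)}$, replace $|f_{-L}|^{-2}$ by $\max(|f_{-L}|,\delta)^{-2}$. The change has $L^4$ norm at most $Ce^{CL}\delta^{(n-4)/4}$. Taking $\delta=e^{-C'L}$ with $C'$ large gives a function with H\"older norm $e^{O(L)}$ at $L^4$ distance $O(e^{-cL})$ from $\omega$. It can be approximated uniformly within $e^{-L}$ by a function with Lipschitz norm $e^{O(L)}$. Squaring shows that $|\omega|^2$ is regular.

\paragraph{The lower bound on the tail}
Consider a lap $[0,\tau]$, and let $s_1\ge s_2$ be the singular values of $\Phi(0,\tau)$ on $E^{\cu}$. By (L4), the integral of $\|A(t)-\partial a(0)\|$ over $[t_1,\tau-t_1]$ is small for a large fixed $t_1$. Variation of constants then gives $\|\Phi(0,\tau)\|\ge ce^{\lu\tau}$, and (L1) yields $s_1\ge ce^{\lu\tau}$. Since $j$ is H\"older continuous with $j(0)=\lu-\ls$, we also have $s_1s_2=J(0,\tau)\le Ce^{(\lu-\ls)\tau}$. Hence $s_2\le Ce^{-\ls\tau}$.

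Write $f_0=v_1+v_2$ along the two singular directions. Then $s_1|v_1|\le|f_\tau|\le C$ and $|v_2|\le C$. By \eqref{eq:omega},
\[
1=\omega_0\cdot v_1+\omega_\tau\cdot\Phi(0,\tau)v_2\le Ce^{-\ls\tau}(|\omega_0|+|\omega_\tau|).
\]
Invariance of $\nu$ and \eqref{eq:tail} give $\nu(|\omega|>x)\ge cx^{-\lu/\ls}$. Finally, $\log|\omega_t|$ is Lipschitz in $t$ because $\dot\omega=-A^\top\omega$, and $\tau$ is bounded below. So the same estimate holds for $\mu$.
\end{proof}

We now fix
\begin{equation}\label{eq:c1}
c_1=\|f\|_2\|\omega\|_2,\qquad k=c_1\rho,\qquad R=\frac{|\omega|^2}{\|\omega\|_2^2},\qquad m=\frac{|f|^2}{\|f\|_2^2}.
\end{equation}
Since $\omega\cdot f=1$, we have $c_1\ge1$ and $Rm\ge c_1^{-2}$. Proposition~\ref{prop:omega} gives the rest of (H).

\subsection{Removal of the unstable direction}
For a Hilbert--Schmidt operator $G$, write $\mathcal D(G)=\log\det(1+GG^*)$, and let $\|\cdot\|_{\mathcal S_n}$ denote the Schatten norms. Suppose that a Gaussian signal with covariance operator $GG^*$ is observed in unit white noise on $[0,T]$. Then its integrated filtering error equals $\mathcal D(G)$, because both quantities are twice the mutual information \citep{GY,duncan}. In particular, $\mathcal I_T=\mathcal D(\rho\mathcal V)$, where $\mathcal V$ is the operator on $L^2([0,T];\mathbb R^3)$ with kernel $\Phi(s,t)1_{\{s<t\}}$.

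By \eqref{eq:omega}, $\Pi^{\mathrm u}=\Pi^{\cu}-f\omega^\top$ is an invariant projection of rank one. Explicitly,
\begin{equation}\label{eq:unst}
\Phi(s,t)\Pi^{\mathrm u}_s=J(s,t)\,u_t\,|f_s|e_s^\top\Pi_s^{\cu},\qquad u=\frac{e-(\omega\cdot e)f}{|f|},\qquad c\le|u|\le2|\omega| .
\end{equation}
Define operators $G^0$, $G^1$ and $G=G^0+G^1$ on the same space by the kernels
\[
G^0(t,s)=f_t\omega_s^\top1_{\{s<t\}},\qquad
G^1(t,s)=\Phi(s,t)\Pi_s^{\mathrm s}1_{\{s<t\}}-\Phi(s,t)\Pi_s^{\mathrm u}1_{\{s>t\}} .
\]
By (L1) and \eqref{eq:unst}, the Frobenius norm satisfies $|G^1(t,s)|\le C|\omega_t|e^{-\kappa|t-s|}$. Since $\omega\in L^4$, H\"older's inequality applied to the integral formulas for the traces gives
\begin{equation}\label{eq:G1}
\av{\|G^1\|_{\mathcal S_2}^2}+\av{\|G^1\|_{\mathcal S_4}^4}\le CT,\qquad\|f_t^\top G^1(t,s)\omega_s\|_2\le Ce^{-\kappa|t-s|}.
\end{equation}

\begin{lemma}\label{lem:rankone}
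We have $F(\rho)=2\lambda+\lim_{T\to\infty}\av{\mathcal D(\rho G)}/T$.
\end{lemma}
\begin{proof}
The operator $\mathcal V-G$ has the kernel \eqref{eq:unst}, so it has rank one. Its norm is the product of the $L^2[0,T]$ norms of $J(0,t)u_t$ and $J(0,s)^{-1}|f_s|e_s^\top\Pi^{\cu}_s$. The first is $e^{\lambda T+o(T)}$ almost everywhere, by the ergodic theorem. The second has a finite positive limit. Also $\av{\|G\|^2}\le CT^2$ for $T\ge1$. Hence $T^{-1}\log(1+\rho^2\|\mathcal V\|^2)\to2\lambda$ in measure, and boundedly because $\|\mathcal V\|\le Te^{CT}$. Interlacing of singular values under a rank-one perturbation gives
\[
0\le\mathcal D(\rho G)+\log(1+\rho^2\|\mathcal V\|^2)-\mathcal D(\rho\mathcal V)\le2\log(1+\rho^2\|G\|^2).
\]
Take means and divide by $T$.
\end{proof}

\subsection{Reduction to the scalar equation}
\begin{lemma}\label{lem:pert}
For Hilbert--Schmidt operators $B,Q$ on a real Hilbert space,
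\[
\bigl|\mathcal D(B+Q)-\mathcal D(B)-2\tr\{Q^*(1+BB^*)^{-1}B\}-\|Q\|_{\mathcal S_2}^2\bigr|
\le C\|Q\|_{\mathcal S_4}^2\bigl(\|Q\|_{\mathcal S_2}+\mathcal D(B)^{1/2}\bigr),
\]
where $C$ is an absolute constant.
\end{lemma}
\begin{proof}
By continuity, it suffices to treat matrices. Write $\hat B=\bigl(\begin{smallmatrix}0&B\\-B^*&0\end{smallmatrix}\bigr)$, and define $\hat Q$ in the same way. Then $d(t)=\mathcal D(B+tQ)$ equals $\log\det(1+\hat B+t\hat Q)$. The matrix $N_t=(1+\hat B+t\hat Q)^{-1}$ is a contraction, by skew-symmetry. The derivative $d'(0)$ is the trace term in the statement, and
\[
d''(0)=-\tr\{(N_0\hat Q)^2\},\qquad|d'''(t)|\le2\|\hat Q\|_{\mathcal S_3}^3\le C\|Q\|_{\mathcal S_4}^2\|Q\|_{\mathcal S_2}.
\]
Since $-\tr\hat Q^2=2\|Q\|_{\mathcal S_2}^2$, we have $|d''(0)-2\|Q\|_{\mathcal S_2}^2|\le2\|N_0-1\|_{\mathcal S_2}\|\hat Q\|_{\mathcal S_4}^2$. In terms of the singular values $s_i$ of $B$,
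\[
\|N_0-1\|_{\mathcal S_2}^2=2\sum_i\frac{s_i^2}{1+s_i^2}\le2\mathcal D(B).
\]
Taylor's formula completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:pert} with $B=\rho G^0$ and $Q=\rho G^1$. We take means, divide by $T$, and let $T\to\infty$ in each term.

\paragraph{The phase term and the remainder}
The operator $\rho G^0$ generates the signal $f_t\varphi_t$, where $d\varphi_t=\rho\,\omega_t\cdot dV_t$. The Kalman--Bucy variance of $\varphi_t$ is $\rho(\|\omega\|_2/\|f\|_2)p^-_t$, where $p^-$ solves \eqref{eq:p} with $p_0^-=0$. Hence $\mathcal D(\rho G^0)=k\int_0^Tm_tp_t^-\,dt$. By monotone convergence and \eqref{eq:ident},
\[
\av{\mathcal D(\rho G^0)}/T\to k\av{mp}\le k .
\]
Together with \eqref{eq:G1} and the Cauchy--Schwarz inequality, this shows that the right-hand side of Lemma~\ref{lem:pert} contributes $O(\rho^{5/2})$. The term $\|Q\|_{\mathcal S_2}^2$ contributes $\rho^2\int_{\mathbb R}\av{|G^1(t,0)|^2}dt$.

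\paragraph{The cross term}
The function $(1+\rho^2G^0G^{0*})^{-1}G^0h$ has the form $f_t\varphi_t$. With $\chi_t=-k\int_t^Tm_r\varphi_r\,dr$, its defining equation becomes
\[
\dot\varphi=kR\chi+\omega\cdot h,\qquad\dot\chi=km\varphi,\qquad\varphi_0=\chi_T=0 .
\]
So this operator has kernel $f_t\,g(t,s)\,\omega_s^\top$, where $g(\cdot,s)$ is the component $\varphi$ of the homogeneous solution in which $\varphi$ jumps by $1$ at $s$. To the left of $s$ we have $\varphi=p^-\chi$. To the right we have $\varphi=-p^+\chi$, where $p^+$ solves \eqref{eq:p} in reversed time with $1/p^+_T=0$. Hence
\[
\chi_s=-\frac1{p_s^-+p_s^+},\qquad g(s\pm,s)=\pm\frac{p_s^\pm}{p_s^-+p_s^+}.
\]
Both $|\varphi|$ and $|\chi|$ decrease away from $s$. It follows that $|g|\le1$ and
\[
\bigl|g(t,s)-\tfrac12\sgn(t-s)\bigr|\le C\min\Bigl\{1,\ |p_s^--1|+|p_s^+-1|+k\Bigl|\int_s^tR_r\,dr\Bigr|\Bigr\}.
\]
As $s\to\infty$ and $T-s\to\infty$, \eqref{eq:contract} shows that $p_s^\pm$ approach the corresponding stationary solutions in measure. The hypotheses of Section~\ref{sec:scalar} are symmetric under time reversal, so Lemma~\ref{lem:q} applies to both. Thus the upper limit of the $L^2$ norm of the left-hand side is at most $\tilde O(k^{1/2})+Ck|t-s|$. By \eqref{eq:G1}, the cross term
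\[
2\rho^2\int_0^T\!\!\int_0^Tg(t,s)\,f_t^\top G^1(t,s)\omega_s\,dt\,ds
\]
contributes $\rho^2\int_{\mathbb R}\sgn(t)\av{f_t^\top G^1(t,0)\omega_0}\,dt+\tilde O(\rho^{5/2})$.

\paragraph{Conclusion}
Define
\begin{equation}\label{eq:c2}
c_2=\int_{\mathbb R}\bigl\langle|G^1(t,0)|^2+\sgn(t)\,f_t^\top G^1(t,0)\omega_0\bigr\rangle\,dt-\frac{c_1^2}4\Sigma .
\end{equation}
Lemma~\ref{lem:rankone} and the preceding estimates give
\[
F(\rho)-2\lambda-c_1\rho-c_2\rho^2=k\av{mp}-k+\tfrac14\Sigma k^2+\tilde O(\rho^{5/2}).
\]
Proposition~\ref{prop:scalar} now gives both bounds. A polynomial within $o(\rho^\alpha)$ of $F$ would have to equal $2\lambda+c_1\rho+c_2\rho^2+O(\rho^3)$, by the upper bound. This contradicts the lower bound.
\end{proof}

\section{Long-time error of the nonlinear filter}
We need the following form of stochastic stability, which is proved in Appendix~\ref{app:zero}.

\begin{lemma}\label{lem:zero}
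Under the assumptions of Theorem~\ref{thm:filter}, the measures $T^{-1}\int_0^T\mathrm{Law}(X_t)\,dt$ converge weakly to $\mu$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
Constants may depend on $\rho$. Fix a window length $L$. On the window $[t,t+L]$, compare the signal with the orbit of a point $x$ that is known at time $t$ and lies in a fixed ball. The process $Z_s=(X_{t+s}-\phi_sx)/\sigma$ satisfies
\begin{equation}\label{eq:Z}
dZ=\bigl(AZ+\tfrac\sigma2\,\partial^2a[Z\otimes Z]\bigr)ds+\rho\,dV,
\end{equation}
and it is observed in unit white noise. The Lorenz--63 drift satisfies $v\cdot\partial^2a[v\otimes v]=0$. It\^o's formula therefore gives $\sup_{s\le L}E|Z_s|^4\le C_L(1+E|Z_0|^4)$. When $E|Z_0|^4$ is bounded, the nonlinear term in \eqref{eq:Z} is thus $O(\sigma)$ in $L^2$.

\paragraph{The lower bound}
Revealing $x=X_t$ can only reduce the optimal error on the window, and it makes $Z_0=0$. By \citet{duncan}, the integrated filtering error of $Z$ is twice the mutual information between $Z$ and its observation. Mutual information is lower semicontinuous under weak convergence. If $\sigma\to0$ and the points $x$ converge, the model \eqref{eq:Z} converges to its linearization. Hence the integrated error is at least $\mathcal I_L(x)-o(1)$, uniformly on bounded sets. Averaging over $t\in[0,T-L]$ and using Lemma~\ref{lem:zero}, we get
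\[
\liminf\mathcal E(T)/\sigma^2\ge\av{\mathcal I_L}/L .
\]

\paragraph{The upper bound}
Define a preliminary estimator by
\[
d\bar X=a(\bar X)\,dt+(1+\|\partial a(\bar X)\|)(dY-\bar X\,dt),\qquad\bar X_0=x_0 .
\]
The same cancellation shows that $\zeta=X-\bar X$ satisfies
\[
\frac d{dt}E|\zeta|^4\le-4E|\zeta|^4+C\sigma^2E\bigl[|\zeta|^2(1+|X|^2+|\zeta|^2)\bigr].
\]
The Lyapunov function $x_1^2+x_2^2+(x_3-38)^2$ gives $\sup_tE|X_t|^4\le C$. Hence $\sup_tE|\zeta_t|^4\le C\sigma^4$ for small $\sigma$.

Let $\mathcal B$ be a ball with $\Lambda$ in its interior. If $\bar X_t\notin\mathcal B$, use $\bar X$ on $[t,t+L]$. Otherwise take $x=\bar X_t$ in \eqref{eq:Z}, and use the linear Kalman--Bucy filter with initial mean $0$ and covariance $\Gamma'(0)=I_3$. Without the nonlinear term, its conditional mean-square error given the past at time $t$ is at most $\tr\Gamma'(s)+|v_s|^2$, where $\dot v=(A-\Gamma')v$ and $v_0=Z_0$. The Riccati equation gives $\frac d{ds}(v^\top\Gamma'^{-1}v)\le-|v|^2$, so $\int_0^L|v_s|^2ds\le|Z_0|^2$. By \eqref{eq:forget}, the expected integrated error on the window, divided by $\sigma^2$, is at most
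\[
E\bigl[\mathcal I_L(\bar X_t)1_{\{\bar X_t\in\mathcal B\}}\bigr]+C+C_L\sigma+CL\,P(\bar X_t\notin\mathcal B)^{1/2},
\]
with $C$ independent of $L$. Lemma~\ref{lem:zero} also holds for $\bar X$, since $E|\zeta_t|\le C\sigma$. The optimal filter does at least as well on every window. Averaging over $t$ gives
\[
\limsup\mathcal E(T)/\sigma^2\le(\av{\mathcal I_L}+C)/L .
\]
Let $L\to\infty$ in the two bounds.
\end{proof}

\begin{remark}
For full observation with $\sigma=0.8$ and $\epsilon=0.2,0.5,1.0$, Table 2 of \citet{KT} gives particle-filter errors $\mathrm{RMSE}=0.723,\,0.888,\,1.065$ per component. With the numerical value $\lambda\approx0.906$, the ratios $(3\,\mathrm{RMSE}^2-2\lambda\sigma^2)/(\epsilon\sigma)$ are about $2.6$, $3.0$ and $2.8$. This is consistent with a correction linear in $\epsilon$. These noise levels are not small, and the data do not test the exponent $\alpha$.
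\end{remark}

\section{Summary and discussion}
We have identified the optimal long-time error of the fully observed Lorenz--63 model in the small-noise limit, and expanded it in the ratio of the two noise levels. The unstable direction contributes the constant $2\lambda$. Diffusion of the phase contributes $c_1\rho$. A lap of length $\tau$ produces a squared phase sensitivity of order $e^{2\ls\tau}$ and has probability of order $e^{-\lu\tau}$. The laps on which this squared sensitivity reaches $1/\rho$ cannot be treated perturbatively, and they produce the term $\rho^{\alpha+o(1)}$.

Several questions remain. We take $\sigma\to0$ before $\rho\to0$, so the exact filter at fixed $\sigma$ is not covered, although Proposition~\ref{prop:F} and Theorem~\ref{thm:main} apply to the Riccati covariance at any $\sigma$. We have not treated partial observations. Finally, our bounds determine the exponent of the remainder, but they do not show that its ratio to $\rho^\alpha$ is bounded or convergent.

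\appendix
\section{The zero-noise limit of the signal}\label{app:zero}
We prove Lemma~\ref{lem:zero} by the entropy method of \citet{kifer}. Put $n=\lfloor T\rfloor$. By \eqref{eq:horizon}, there are $\delta_\epsilon\to0$ such that the event
\[
\mathcal G=\{\epsilon|V_t-V_i|\le\delta_\epsilon\ \text{ for all integers }0\le i\le n\text{ and }t\in[i,i+1]\}
\]
has probability tending to one. On $\mathcal G$, we have $X_{i+1}=\Xi_i(X_i)$, where the random maps $\Xi_i$ are uniformly $C^1$-close to $\phi_1$ on bounded sets. Since $\Lambda$ is an attractor, for each neighborhood $U$ of $\Lambda$ there is an integer $t_0\ge1$ such that, for small $\epsilon$, $X_t\in U$ on $\mathcal G$ for $t_0\le t\le T$.

Pass to a subsequence along which $n^{-1}\sum_{i<n}\mathrm{Law}(X_i)$ converges to a measure $\mu_1$. This is a $\phi_1$-invariant probability measure on $\Lambda$. The measures in the lemma converge to $\mu'=\int_0^1(\phi_s)_*\mu_1\,ds$, and $h(\mu')=h(\mu_1)$. By (L2), it suffices to prove $h(\mu_1)\ge\int j\,d\mu'$.

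Extend the splitting and the function $\bar j=\int_0^1j\circ\phi_s\,ds$ continuously to a neighborhood of $\Lambda$, and fix $\eta>0$. We claim that, if $U$, $\delta$ and then $\epsilon$ are small, every sequence of points $(y_i)$ satisfies
\begin{equation}\label{eq:volume}
P\bigl(\mathcal G,\ |X_i-y_i|\le\delta\text{ for }t_0\le i\le n\bigr)\le C\epsilon^{-3}\exp\Bigl(\eta n-\sum_{i=t_0}^{n-1}\bar j(y_i)\Bigr).
\end{equation}
We may assume that the event is nonempty. By domination, there is a thin cone field around $E^{\cu}$ with the following property. Every matrix close to $\partial\phi_1(y_i)$ maps the cone at $y_i$ into the cone at $y_{i+1}$, and multiplies the areas of planes in the cone by at least $e^{\bar j(y_i)-\eta}$.

Condition on the maps $\Xi_i$, $i\ge t_0$, and slice the $\delta$-ball at $y_{t_0}$ by planes parallel to $E^{\cu}(y_{t_0})$. In one slice, consider the points whose orbits follow $(y_i)$ within $\delta$. By the mean value theorem, the difference of two such orbits stays in the cones. So $\Xi_{n-1}\circ\dots\circ\Xi_{t_0}$, followed by the projection onto $E^{\cu}(y_n)$, is injective on this set. It has bounded image and Jacobian at least $c\exp(\sum\bar j(y_i)-\eta n)$. This bounds the area of the set, and Fubini's theorem bounds the volume.

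To deduce \eqref{eq:volume}, we need the density of $X_{t_0}$ to be at most $C\epsilon^{-3}$. On $\mathcal G$ we may cut off $a$ so that it is globally Lipschitz. Fix a small $s>0$, and condition on the path up to time $t_0-s$ and on the Brownian bridge over $[t_0-s,t_0]$. The map $V_{t_0}-V_{t_0-s}\mapsto X_{t_0}$ then has derivative within $\epsilon/2$ of $\epsilon I_3$, which gives the density bound.

Take a finite partition $\mathcal P$ of a neighborhood of $\Lambda$ containing $U$, whose cells have diameter at most $\delta$ and $\mu_1$-null boundaries. We may assume that $\bar j$ varies by at most $\eta$ on each cell. Let $H_n$ be the Shannon entropy, conditional on $\mathcal G$, of the sequence of cells visited by $X_{t_0},\dots,X_n$. By \eqref{eq:volume} and $\log(1/\epsilon)=o(n)$,
\[
\liminf H_n/n\ge\int\bar j\,d\mu_1-2\eta=\int j\,d\mu'-2\eta .
\]
For fixed $N$, the time-averaged law of $N$ consecutive cells converges to its law under $\mu_1$. Subadditivity and concavity of entropy, as in Misiurewicz's proof of the variational principle \citep[Theorem 8.6]{walters}, give
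\[
\limsup H_n/n\le\frac1NH_{\mu_1}\Bigl(\bigvee_{i=0}^{N-1}\phi_{-i}\mathcal P\Bigr).
\]
Letting $N\to\infty$ and then $\eta\to0$ yields $h(\mu_1)\ge\int j\,d\mu'$. Hence $\mu'=\mu$. \qed

\begin{thebibliography}{99}\small
\bibitem[Alexander et al.(1981)]{alexander} S. Alexander, J. Bernasconi, W. R. Schneider and R. Orbach. Excitation dynamics in random one-dimensional systems. \emph{Rev. Mod. Phys.} 53, 1981.
\bibitem[Ara\'ujo and Melbourne(2016)]{AM} V. Ara\'ujo and I. Melbourne. Exponential decay of correlations for nonuniformly hyperbolic flows with a $C^{1+\alpha}$ stable foliation, including the classical Lorenz attractor. \emph{Ann. Henri Poincar\'e} 17, 2016.
\bibitem[Ara\'ujo et al.(2015)]{AMV} V. Ara\'ujo, I. Melbourne and P. Varandas. Rapid mixing for the Lorenz attractor and statistical limit laws for their time-1 maps. \emph{Comm. Math. Phys.} 340, 2015.
\bibitem[Ara\'ujo et al.(2009)]{APPV} V. Ara\'ujo, M. J. Pacifico, E. Pujals and M. Viana. Singular-hyperbolic attractors are chaotic. \emph{Trans. Amer. Math. Soc.} 361, 2009.
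\bibitem[Bocquet et al.(2017)]{bocquet} M. Bocquet, K. S. Gurumoorthy, A. Apte, A. Carrassi, C. Grudzien and C. K. R. T. Jones. Degenerate Kalman filter error covariances and their convergence onto the unstable subspace. \emph{SIAM/ASA J. Uncertain. Quantif.} 5, 2017.
\bibitem[Bougerol(1991)]{bougerol} P. Bougerol. Filtre de Kalman Bucy et exposants de Lyapounov. In \emph{Lyapunov Exponents}, Lecture Notes in Math. 1486, Springer, 1991.
\bibitem[Crovisier and Potrie(2015)]{CP} S. Crovisier and R. Potrie. \emph{Introduction to Partially Hyperbolic Dynamics}. ICTP lecture notes, 2015.
\bibitem[Demir et al.(2000)]{demir} A. Demir, A. Mehrotra and J. Roychowdhury. Phase noise in oscillators: a unifying theory and numerical methods for characterization. \emph{IEEE Trans. Circuits Syst. I} 47, 2000.
\bibitem[Derrida and Hilhorst(1983)]{DH} B. Derrida and H. J. Hilhorst. Singular behaviour of certain infinite products of random $2\times2$ matrices. \emph{J. Phys. A} 16, 1983.
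\bibitem[Duncan(1970)]{duncan} T. E. Duncan. On the calculation of mutual information. \emph{SIAM J. Appl. Math.} 19, 1970.
\bibitem[Gelfand and Yaglom(1959)]{GY} I. M. Gelfand and A. M. Yaglom. Calculation of the amount of information about a random function contained in another such function. \emph{Amer. Math. Soc. Transl. (2)} 12, 1959.
\bibitem[Genovese et al.(2017)]{GGG} G. Genovese, G. Giacomin and R. L. Greenblatt. Singular behavior of the leading Lyapunov exponent of a product of random $2\times2$ matrices. \emph{Comm. Math. Phys.} 351, 2017.
\bibitem[Grudzien et al.(2018)]{grudzien} C. Grudzien, A. Carrassi and M. Bocquet. Asymptotic forecast uncertainty and the unstable subspace in the presence of additive model error. \emph{SIAM/ASA J. Uncertain. Quantif.} 6, 2018.
\bibitem[Havret(2019)]{havret} B. Havret. Regular expansion for the characteristic exponent of a product of $2\times2$ random matrices. \emph{Math. Phys. Anal. Geom.} 22, 2019.
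\bibitem[Keller(1985)]{keller} G. Keller. Generalized bounded variation and applications to piecewise monotonic transformations. \emph{Z. Wahrsch. Verw. Gebiete} 69, 1985.
\bibitem[Kifer(1988)]{kifer} Y. Kifer. \emph{Random Perturbations of Dynamical Systems}. Birkh\"auser, 1988.
\bibitem[Kotani(1984)]{kotani} S. Kotani. Ljapunov indices determine absolutely continuous spectra of stationary random one-dimensional Schr\"odinger operators. In \emph{Stochastic Analysis}, North-Holland, 1984.
\bibitem[Kurisaki(2026a)]{Ka} M. Kurisaki. Finite-dimensional recursions for small-noise expansions in nonlinear filtering. arXiv:2609.18229, 2026.
\bibitem[Kurisaki(2026b)]{Kb} M. Kurisaki. Finite cumulant towers for small-system-noise expansions in nonlinear filtering. arXiv:2610.21986, 2026.
\bibitem[Kurisaki and Takeda(2026)]{KT} M. Kurisaki and K. Takeda. A second-order asymptotic expansion for nonlinear filtering in the Lorenz--63 system. arXiv:2610.12512, 2026.
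\bibitem[Law et al.(2014)]{LSS} K. J. H. Law, A. Shukla and A. M. Stuart. Analysis of the 3DVAR filter for the partially observed Lorenz '63 model. \emph{Discrete Contin. Dyn. Syst.} 34, 2014.
\bibitem[Leplaideur and Yang(2017)]{LY} R. Leplaideur and D. Yang. SRB measures for higher dimensional singular partially hyperbolic attractors. \emph{Ann. Inst. Fourier} 67, 2017.
\bibitem[Picard(1991)]{picard} J. Picard. Efficiency of the extended Kalman filter for nonlinear systems with small noise. \emph{SIAM J. Appl. Math.} 51, 1991.
\bibitem[Tucker(2002)]{tucker} W. Tucker. A rigorous ODE solver and Smale's 14th problem. \emph{Found. Comput. Math.} 2, 2002.
\bibitem[Walters(1982)]{walters} P. Walters. \emph{An Introduction to Ergodic Theory}. Springer, 1982.
\end{thebibliography}

\end{document}
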